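# Exact training of the semi-supervised support vector machine with asymmetric squared loss in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Laplacian support vector machine with asymmetric squared loss (asy-LapSVM) is trained by solving an absolute value equation whose order is the number $l$ of labeled samples. Pei, Lin, Yang and Zhong proved that, after one matrix inversion, a functional iteration converges linearly to its solution when the asymmetry parameter satisfies $0.5<u<1$. We show that the exact solution can be found within the operation bound for that inversion. For every fixed $0<u<1$ and all data, our randomized method always returns the exact solution and uses $O(l^\omega)$ expected arithmetic operations, where $\omega>2$ is any attainable exponent of matrix multiplication. More generally, it solves every equation $z=M|z|+b$ of order $n$ with $\|M\|_2\le1-\delta$ or $\|M\|_\infty\le1-\delta$ in $O(n^\omega+n^2\delta^{-3}\log^9(2n/\delta))$ expected operations. Earlier data-independent bounds for dense equations were at least cubic. A deterministic variant needs $O(n^{2.53})$ operations for fixed $\delta$.

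**Keywords** Support vector machine · Asymmetric squared loss · Absolute value equation · Finite termination · Fast matrix multiplication

**Mathematics Subject Classification** 90C20 · 90C33 · 68W20

## 1 Introduction

Many variants of the support vector machine (SVM) lead to convex quadratic programs with piecewise linear optimality conditions. The asy-LapSVM of Pei et al. (2021) is one of them. It combines manifold regularization (Belkin et al. 2006), which exploits unlabeled samples, with the asymmetric squared loss (Huang et al. 2014), which reduces the influence of feature noise. After a change of variables, its optimality conditions form an absolute value equation (AVE)

$$z=M|z|+b,\qquad M\in\mathbb R^{n\times n},\quad b\in\mathbb R^n, \tag{1}$$

with $n=l$ and $\|M\|_2\le|2u-1|<1$. Such equations are closely related to linear complementarity problems (Mangasarian and Meyer 2006). Two kinds of guarantees are available for them.

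The first kind concerns approximation. Theorem 1 of Pei et al. (2021) states that their functional iteration converges linearly for $0.5<u<1$, and its proof gives the factor $2u-1$. Counting the initial inversion, reducing the error by a factor $\varepsilon$ therefore takes $O(l^\omega+l^2(1-u)^{-1}\log(1/\varepsilon))$ operations. This does not bound the work needed for the exact solution. The entries of the solution can have arbitrarily different magnitudes, and the signs of the iterates can stay wrong for arbitrarily long (Sect. 4.3). Standard interior-point bounds likewise depend on the accuracy or on the encoding length of the data.

The second kind concerns exact solution with an operation count that does not depend on the data. Radons (2016) solved (1) by signed Gaussian elimination in $O(n^3)$ operations when $\|M\|_\infty<1/2$, and in several related cases; see also Radons and Rump (2022). Recently, Chen and Xia (2026) covered the whole range $\|M\|_\infty\le\theta<1$. Their method makes at most $2^{1+4\theta/(1-\theta)^2}n$ sign flips, each costing $O(n^2)$ operations. These methods settle or change one sign at a time and spend quadratic work on it. We know of no earlier subcubic data-independent bound for dense matrices, even for a small fixed $\theta>0$.

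In this paper we obtain the exact solution at the asymptotic cost of the approximate one. The results are the following.

- For every fixed $0<u<1$, the asy-LapSVM equation is solved exactly in $O(l^\omega)$ expected operations, uniformly in the kernel, the graph, the labels and the regularization parameters. No nondegeneracy is assumed (Theorem 2).
- The same bound holds for every AVE whose matrix, symmetric or not, has spectral norm or infinity norm at most a fixed $\theta<1$. The dependence on $1/(1-\theta)$ is polynomial and occurs only in a nearly quadratic term (Theorem 1 and Corollary 1).
- Without randomization, $O(n^{2.53})$ operations suffice for fixed $\theta$ (Theorem 3).
- An exact method with a smaller exponent would give the same exponent for generic dense symmetric linear systems (Proposition 1).

The method uses several known ideas. Fixing variables by means of an approximate solution goes back to Tardos (1986), and was extended to quadratic programs by Granot and Skorin-Kapov (1990). For exact algorithms in the related setting of discounted Markov decision processes, see Ye (2011) and Graur et al. (2026). Our merit function is a penalized form of the classical quadratic program for monotone complementarity (Cottle et al. 1992). Melgaard and Gu (2015) choose pivots from a random sketch of the Schur complement. Delayed and layered updates are standard in dynamic matrix inversion (Sankowski 2004; van den Brand et al. 2019). Our inner iteration combines the acceleration of Nesterov (2004) with greedy support selection (Shalev-Shwartz et al. 2010; Jain et al. 2014); related accelerated sparse methods appear in Khanna and Kyrillidis (2018) and Garber (2025).

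The new ingredient is a hierarchy of sketches on which the merit function remains strongly convex along sparse directions. It lets us certify $k$ signs with about $kn$ operations, and eliminate variables in large blocks although their order is not known in advance.

Section 2 recalls the equation and fixes the computational model. Section 3 derives the method and proves the main theorems. Section 4 gives extensions and comparisons, and Sect. 5 concludes.

## 2 Background

This section reduces the training problem to (1) and states the published results that we use. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm, and $e$ is the vector of ones.

### 2.1 The asy-LapSVM equation

Let $c>0$, $0<u<1$ and $\gamma=1/(cu(1-u))$. In both the linear and the nonlinear case, the asy-LapSVM classifier is determined by the solution $\alpha\in\mathbb R^l$ of

$$(F+\gamma I)\alpha=e+(2u-1)\,\big|(F-\gamma I)\alpha-e\big|; \tag{2}$$

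see Eqs. (27) and (46) of Pei et al. (2021). The matrix $F$ is formed from the samples, the labels and the graph Laplacian. We use only that it is symmetric and positive semi-definite. With $Q=(F+\gamma I)^{-1}$, the functional iteration is

$$\alpha^{t+1}=Q\big(e+(2u-1)|(F-\gamma I)\alpha^t-e|\big),\qquad \alpha^0=Qe. \tag{3}$$

Put

$$C=(F-\gamma I)Q,\qquad M=(2u-1)C,\qquad b=Ce-e. \tag{4}$$

The matrix $C$ is symmetric with eigenvalues in $[-1,1)$, so $\|M\|\le|2u-1|$. If $\alpha$ solves (2), then $z=(F-\gamma I)\alpha-e$ solves (1). Conversely, if $z$ solves (1), then

$$\alpha=Q\big(e+(2u-1)|z|\big) \tag{5}$$

satisfies $(F-\gamma I)\alpha-e=z$ and hence solves (2). By the contraction principle, both equations have exactly one solution.

### 2.2 Computational model and random sign matrices

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or the drawing of a fair random bit. No rounding or root extraction is used.

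We fix $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. A positive definite matrix can then be inverted in $O(n^\omega)$ operations by block elimination (Strassen 1969). One may take $\omega=2.372$ (Alman et al. 2025). A recent preprint (OpenAI 2026) allows any $\omega>9/4$; our proofs do not depend on the value. Implied constants depend only on $\omega$, unless another parameter is said to be fixed.

The next lemma is Theorem 4.6.1 of Vershynin (2018), applied to the product of $\Omega$ and an orthonormal basis of $V$.

**Lemma 1** *There is an absolute constant $c_0$ with the following property. Let $s\ge1$, let $V\subseteq\mathbb R^{m'}$ be a subspace of dimension at most $s$, let $0<\varepsilon,\rho<1$, and let $m\ge c_0\varepsilon^{-2}(s+\ln(1/\rho))$. If $\Omega\in\mathbb R^{m\times m'}$ has independent uniform entries $\pm1$, then with probability at least $1-\rho$,*

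$$(1-\varepsilon)\|y\|\le m^{-1/2}\|\Omega y\|\le(1+\varepsilon)\|y\|\qquad\text{for all }y\in V.$$

## 3 Exact solution of the absolute value equation

Throughout this section, a number $\theta\in[0,1)$ with $\|M\|\le\theta$ is given, $\delta=1-\theta$, and $z^*$ is the solution of (1). We first introduce a merit function, then compress it, and then use the compressed function to identify signs of $z^*$. The main theorems and a summary of the algorithm close the section.

### 3.1 A convex merit function

Write vectors of $\mathbb R^{2n}$ as $v=(x,w)$, and define

$$A=[\,I-M,\ -(I+M),\ -b\,]\in\mathbb R^{n\times(2n+1)},\qquad \pi(v)=2(1-\theta^2)\,x^\top w.$$

Let $v^*=(x^*,w^*)$ consist of the positive and negative parts of $z^*$. Then $v^*\ge0$, $x_j^*w_j^*=0$ for all $j$, and $A(v^*,1)=0$. In particular, $v^*$ has at most $n$ nonzero entries.

The indices $j$ and $n+j$ are called *partners*. A list $J$ of distinct indices in $\{1,\dots,2n\}$ is *certified* if $v_j^*>0$ for all $j\in J$. Let $\bar J$ be the set of partners of its elements, and let $N=\{1,\dots,2n\}\setminus(J\cup\bar J)$. If $J$ is certified, then $v^*$ vanishes on $\bar J$.

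For $U\subseteq J$, let $\mathbb R^U$ denote the vectors supported on $U$. Eliminating the variables in $U$ gives the quadratic form

$$R_U(p)=\min_{\beta\in\mathbb R^U}\|A(p+\beta)\|^2,\qquad p\in\mathbb R^{2n+1}.$$

We also put

$$V_U=\{v\in\mathbb R^{2n}: v_j=0\text{ for }j\in U\cup\bar J\},\qquad K_U=\{v\in V_U: v_j\ge0\text{ for }j\in N\}.$$

**Lemma 2** *For every $h\in\mathbb R^{2n}$ we have $\|A(h,0)\|^2\le4\|h\|^2$ and $\pi(h)\le\|h\|^2$. If $J$ is certified and $U\subseteq J$, then*

$$R_U(h,0)+\pi(h)\ge\delta^2\|h\|^2\qquad(h\in V_U), \tag{6}$$

$$R_U(v,1)+\pi(v)\ge\delta^2\sum_{j\notin U}(v_j-v_j^*)^2\qquad(v\in K_U). \tag{7}$$

*Proof* For $h=(x,w)$, put $g_\pm=x\pm w$ and $r=A(h,0)=g_--Mg_+$. Then

$$\|g_+\|^2+\|g_-\|^2=2\|h\|^2,\qquad \pi(h)=\tfrac12\delta(1+\theta)\big(\|g_+\|^2-\|g_-\|^2\big).$$

The two upper bounds follow, since $\|r\|\le\|g_-\|+\|g_+\|$. Next, $\|g_-\|\le\delta(\|r\|/\delta)+\theta\|g_+\|$, so convexity of the square gives $\|r\|^2\ge\delta\|g_-\|^2-\delta\theta\|g_+\|^2$. Adding $\pi(h)$, we obtain

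$$\|A(h,0)\|^2+\pi(h)\ge\delta^2\|h\|^2\qquad\text{for all }h\in\mathbb R^{2n}. \tag{8}$$

On vectors that vanish on $\bar J$, the form $\pi$ involves only the entries in $N$. Thus, for $h\in V_U$ and $\beta\in\mathbb R^U$, we have $\pi(h+\beta)=\pi(h)$ and $\|h+\beta\|\ge\|h\|$. Applying (8) to $h+\beta$ and minimizing over $\beta$ proves (6).

For (7), let $v=(x,w)\in K_U$ and $h=v+\beta-v^*$, so that $A(v+\beta,1)=A(h,0)$. The vector $h$ vanishes on $\bar J$. For each pair of partners in $N$,

$$(x_j-x_j^*)(w_j-w_j^*)=x_jw_j-x_jw_j^*-x_j^*w_j\le x_jw_j.$$

Hence $\pi(h)\le\pi(v)$. Applying (8) to $h$ and minimizing over $\beta$ proves (7). □

### 3.2 Sketches of the reduced problem

The list $J$ starts empty and grows by appending indices. We maintain approximations of its reduced problems at several sizes, and refresh the larger ones less often.

Let $L$ be the least integer with $2^L>n$. For $0\le i\le L$, let $J_i$ consist of the first $2^i\lfloor|J|/2^i\rfloor$ entries of $J$, and put $s_i=2^{i+2}$. As long as $|J|\le n$,

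$$\emptyset=J_L\subseteq\dots\subseteq J_0=J,\qquad |J\setminus J_i|<2^i,$$

and $\Delta_i=J_i\setminus J_{i+1}$ has either $0$ or $2^i$ elements.

Level $i$ stores a matrix $B_i$ with $m_i$ rows and $2n+1$ columns. At the top, $B_L=A$ and $m_L=n$. For $i<L$, write $d=L-i$ and set

$$\varepsilon_i=\frac1{16d^2},\qquad \rho_i=8^{-d}\exp(-ds_i).$$

Choose a power of four $m_i=O(2^id^5)$ that meets the requirement of Lemma 1 for $(s_i,\varepsilon_i,\rho_i)$.

To *build* level $i$, let $X_i$ consist of the columns of $B_{i+1}$ indexed by $\Delta_i$, draw a fresh $m_i\times m_{i+1}$ sign matrix $\Omega$, and compute

$$Z_i=(X_i^\top X_i)^{-1}X_i^\top B_{i+1},\qquad \bar B_i=B_{i+1}-X_iZ_i,\qquad B_i=\frac{\Omega\bar B_i}{(1-\varepsilon_i)\sqrt{m_i}}. \tag{9}$$

If $\Delta_i$ is empty, then $\bar B_i=B_{i+1}$. The build is called *good* if

$$\|\bar B_ip\|^2\le\|B_ip\|^2\le\exp(5\varepsilon_i)\|\bar B_ip\|^2 \tag{10}$$

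for every $p$ with at most $s_i$ nonzero entries.

Initially we build the levels $L-1,\dots,0$. Whenever $J$ grows, we rebuild, in decreasing order, the levels whose set $J_i$ has changed. A change of $J_{i+1}$ forces a change of $J_i$, so (9) always relates the current matrices.

Each level also has a starting vector, obtained by back substitution. Let $p^0=(0,\dots,0,1)$, and obtain $p^{i+1}$ from $p^i$ by placing $-Z_ip^i$ in the coordinates $\Delta_i$. The last entry of $p^i$ is one, and its other nonzero entries lie in $J\setminus J_i$. Computing $p^i$ from $p^0$ takes $O(2^in)$ operations. Finally, put $\sigma=\|B_0p^0\|^2$.

**Lemma 3** *Suppose that $J$ grows, possibly depending on earlier random choices, to at most $n$ entries.*

*(a) All builds together take $O(n^\omega)$ operations. With probability at least $2/3$, all completed builds are good.*

*(b) If $J$ is certified and all completed builds are good, then the inverses in (9) exist. Moreover, at every level, $\|B_ip^i\|^2\le\sigma$ and*

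$$R_{J_i}(p)\le\|B_ip\|^2\le2R_{J_i}(p) \tag{11}$$

*for every $p$ with at most $s_i$ nonzero entries.*

*Proof* (a) Level $i=L-d$ is built at most $2^d$ times, because $\lfloor|J|/2^i\rfloor<2^d$. Partition the matrices in (9) into blocks of order $2^i$. The dimensions $m_i$ and $m_{i+1}$ each span $O(d^5)$ blocks, and the dimension $2n+1$ spans at most $2^{d+1}$ blocks. One build therefore takes $O(d^{10}2^d2^{i\omega})$ operations. Since $\omega>2$, the total is

$$O\Big(2^{L\omega}\sum_{d\ge1}d^{10}2^{-(\omega-2)d}\Big)=O(n^\omega).$$

For the probability we use the union bound of Baraniuk et al. (2008). Condition on everything that precedes the drawing of $\Omega$, which fixes $\bar B_i$. The vectors $\bar B_ip$ in (10) lie in at most

$$\binom{2^{L+1}}{s_i}\le\big(\exp(1)\,2^{d-1}\big)^{s_i}\le\exp(ds_i)$$

subspaces of dimension at most $s_i$. Also, $((1+\varepsilon_i)/(1-\varepsilon_i))^2\le\exp(5\varepsilon_i)$. By Lemma 1, the build fails to be good with conditional probability at most $8^{-d}$. The sum over all builds is at most $\sum_{d\ge1}2^d8^{-d}=1/3$.

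(b) We prove (11) by downward induction, with the factor $2$ replaced by

$$D_i=\exp\Big(5\sum_{j=i}^{L-1}\varepsilon_j\Big)\le\exp(5/8)<2.$$

At level $L$ equality holds. Assume the claim at level $i+1$. If $\beta\in\mathbb R^{\Delta_i}$, then $\pi(\beta)=0$, so (6) gives

$$\|B_{i+1}(\beta,0)\|^2\ge R_{J_{i+1}}(\beta,0)\ge\delta^2\|\beta\|^2.$$

Thus $X_i$ has full column rank. The matrix $\bar B_i$ is the projection of $B_{i+1}$ onto the orthogonal complement of the range of $X_i$. Therefore

$$\|\bar B_ip\|^2=\min_{\beta\in\mathbb R^{\Delta_i}}\|B_{i+1}(p+\beta)\|^2,\qquad R_{J_i}(p)=\min_{\beta\in\mathbb R^{\Delta_i}}R_{J_{i+1}}(p+\beta).$$

Each $p+\beta$ has at most $s_i+2^i\le s_{i+1}$ nonzero entries. Hence $R_{J_i}(p)\le\|\bar B_ip\|^2\le D_{i+1}R_{J_i}(p)$, and (10) completes the induction.

Finally, $B_{i+1}p^{i+1}=\bar B_ip^i$, and $p^i$ has at most $2^i$ nonzero entries. By (10), $\|B_{i+1}p^{i+1}\|\le\|B_ip^i\|$, so $\|B_ip^i\|^2\le\sigma$ for all $i$. □

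The lower constant in (11) is exactly one. For this reason, (6) and (7) survive sketching even though $\pi$ is indefinite, and the sizes $m_i$ need not depend on $\delta$.

### 3.3 Identification of signs

Let $1/\eta$ be the least power of two that is at least $8/\delta$, and put

$$\Gamma=\frac{96n}{\delta^2},\qquad T=\frac{L\lceil\log_2\Gamma\rceil}{\eta}.$$

Then $\eta\le\delta/8$ and $(1-\eta)^T\le\Gamma^{-L}$.

A *trial of size $k$* works at the level $i=\min\{L,\lceil\log_2(kT/\eta)\rceil\}$ with

$$f(v)=\|B_i(v,1)\|^2+\pi(v),\qquad K=K_{J_i}.$$

It starts from $(v^{(0)},1)=p^i$, $\zeta^{(0)}=v^{(0)}$ and $S_0=J\setminus J_i$. For $t=0,\dots,T-1$, it performs the following steps, where $\Pi_K$ is the Euclidean projection onto $K$ and acts coordinatewise.

1. Compute $y=(v^{(t)}+\eta\zeta^{(t)})/(1+\eta)$ and $\hat v=\Pi_K\big(y-\nabla f(y)/36\big)$.
2. Form $S_{t+1}$ by adding to $S_t$ the $k/\eta$ indices of $N\setminus S_t$ at which $\hat v$ is largest. If fewer remain, add all of them.
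3. Let $v^{(t+1)}$ equal $\hat v$ on $S_{t+1}$ and zero elsewhere. Put $\zeta^{(t+1)}=v^{(t)}+(v^{(t+1)}-v^{(t)})/\eta$.

The trial returns

$$E=\big\{j\in N:\ \delta^2\big(v_j^{(T)}\big)^2>f\big(v^{(T)}\big)\big\},$$

and it *succeeds* if $|E|\ge k/2$.

Let $a_1\ge a_2\ge\cdots$ be the entries of $v^*$ on $N$, followed by zeros. Thus $a_j=0$ for $j>n$. These numbers are used only in the analysis.

**Lemma 4** *Under the assumptions of Lemma 3(b), we have $\sigma\le8na_1^2$, and a trial of size $k$ ends at a point $v^{(T)}\in K$ with*

$$f\big(v^{(T)}\big)\le16n\Gamma^{-L}a_1^2+8na_{k+1}^2. \tag{12}$$

*Proof* Let $\tilde v$ agree with $v^*$ on $S_0$ and at the $k$ largest entries of $v^*$ in $N$ (on all of $N$ if $|N|<k$), and let it vanish elsewhere. Then $\tilde v\in K$ and $\pi(\tilde v)=0$.

By induction, $v^{(t)}\in K$, and both $v^{(t)}$ and $\zeta^{(t)}$ are supported on $S_t$. If $i<L$, the set $S=S_T\cup\operatorname{supp}\tilde v$ has fewer than $2^i+kT/\eta+k\le3\cdot2^i$ elements. If $i=L$, then $s_i>2n+1$. In both cases, (11) applies to all vectors supported on $S\cup\{2n+1\}$.

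In the definition of $R_{J_i}(\tilde v,1)$, take $\beta$ equal to $v^*$ on $J_i$. The vector $\tilde v+\beta-v^*$ has at most $n$ nonzero entries, each of magnitude at most $a_{k+1}$. The same argument applies to $R_J(0,1)$, with $a_1$ in place of $a_{k+1}$. Lemmas 2 and 3 give

$$f(\tilde v)\le8na_{k+1}^2,\qquad f(v^{(0)})\le\sigma\le8na_1^2, \tag{13}$$

where we used $\pi(v^{(0)})=0$. They also give, for $h$ supported on $S$ and any $y$,

$$\delta^2\|h\|^2\le f(y+h)-f(y)-\nabla f(y)^\top h\le9\|h\|^2, \tag{14}$$

because the middle expression equals $\|B_i(h,0)\|^2+\pi(h)$.

Consider one step, and write $v,\zeta,v^+,\zeta^+$ for the old and new iterates. Put

$$\bar v=(1-\eta)v+\eta\tilde v\in K,\qquad \phi(v')=f(y)+\nabla f(y)^\top(v'-y)+18\|v'-y\|^2.$$

We bound $\nabla\phi(v^+)^\top(\bar v-v^+)$ term by term. The terms with $j\in J_i\cup\bar J$ vanish. The terms with $j\in S_{t+1}$ are nonnegative, since $\hat v$ minimizes the separable function $\phi$ over the product set $K$.

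For $j\in N\setminus S_{t+1}$, we have $y_j=v_j^+=0$, $\bar v_j=\eta\tilde v_j\ge0$ and $\partial_j\phi(v^+)=\partial_jf(y)\ge-36\hat v_j$. If such an index exists, then $k/\eta$ indices were added, at each of which $y$ vanishes and $v^+$ is at least $\hat v_j$. Since $\tilde v$ has at most $k$ nonzero entries in $N$, it follows that

$$\hat v_j\le\sqrt{\eta/k}\,\|v^+-y\|,\qquad \sum_{j\in N\setminus S_{t+1}}\tilde v_j\le\sqrt k\,\|\tilde v-y\|.$$

Consequently,

$$\nabla\phi(v^+)^\top(\bar v-v^+)\ge-36\eta^{3/2}\|v^+-y\|\,\|\tilde v-y\|\ge-9\|v^+-y\|^2-36\eta^3\|\tilde v-y\|^2.$$

By (14), $f(v^+)\le\phi(v^+)-9\|v^+-y\|^2$. Expanding $\phi(\bar v)$ about $v^+$ therefore yields

$$f(v^+)+18\|\bar v-v^+\|^2\le\phi(\bar v)+36\eta^3\|\tilde v-y\|^2. \tag{15}$$

The lower bound in (14), applied to $v-y$ and to $\tilde v-y$, gives

$$\phi(\bar v)\le(1-\eta)f(v)+\eta f(\tilde v)-\eta\delta^2\|\tilde v-y\|^2+18\|\bar v-y\|^2. \tag{16}$$

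The definitions of $\zeta^+$ and $y$ imply

$$\bar v-v^+=\eta(\tilde v-\zeta^+),\qquad \bar v-y=\eta\big[(1-\eta)(\tilde v-\zeta)+\eta(\tilde v-y)\big].$$

In particular, $\|\bar v-y\|^2\le\eta^2(1-\eta)\|\tilde v-\zeta\|^2+\eta^3\|\tilde v-y\|^2$. Define

$$\Psi_t=f(v^{(t)})-f(\tilde v)+18\eta^2\|\tilde v-\zeta^{(t)}\|^2.$$

Combining (15) and (16), we obtain

$$\Psi_{t+1}\le(1-\eta)\Psi_t+\eta(54\eta^2-\delta^2)\|\tilde v-y\|^2\le(1-\eta)\Psi_t.$$

Both $v^{(0)}$ and $\tilde v$ vanish on $J_i$. Hence (7), (11) and the triangle inequality give $\delta^2\|\tilde v-v^{(0)}\|^2\le2f(\tilde v)+2f(v^{(0)})$. Since $36\eta^2\le\delta^2$, we have $\Psi_0\le2f(v^{(0)})$. Thus

$$f(v^{(T)})\le f(\tilde v)+2(1-\eta)^Tf(v^{(0)}),$$

and (12) follows from (13). □

**Lemma 5** *Under the assumptions of Lemma 3(b), every trial returns only indices $j$ with $v_j^*>0$. If $\sigma>0$, then at least one of the trials of sizes $2,4,\dots,2^L$ succeeds.*

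*Proof* Put $\tau=\sqrt{f(v^{(T)})}/\delta$. By (7) and (11), $|v_j^{(T)}-v_j^*|\le\tau$ for all $j\in N$, and $E=\{j\in N:v_j^{(T)}>\tau\}$. Therefore every $j\in E$ has $v_j^*>0$, and $E$ contains every $j\in N$ with $v_j^*>2\tau$.

If $\sigma>0$, then $a_1>0$ by Lemma 4. Let $r$ be the least positive integer with

$$a_{2^r}^2<\Gamma^{-r}a_1^2.$$

Since $a_{2^L}=0$, we have $r\le L$. Put $k=2^r$. Then $a_{k/2}^2\ge\Gamma^{1-r}a_1^2$, by minimality if $r>1$ and trivially if $r=1$. For the trial of size $k$, (12) gives

$$4\tau^2<\frac{96n}{\delta^2}\,\Gamma^{-r}a_1^2=\Gamma^{1-r}a_1^2\le a_{k/2}^2.$$

Hence $|E|\ge k/2$. □

### 3.4 Finite termination

A *run* starts with $J$ empty, builds all levels, and proceeds in rounds. Each round first computes $\sigma$.

- If $\sigma>0$, it performs the trials of sizes $2,4,\dots,2^L$ until one succeeds. It appends the returned set $E$ to $J$ and rebuilds the levels that have changed.
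- If $\sigma=0$, it computes $p^L=(x,w,1)$, checks that $z=x-w$ satisfies (1), and returns $z$.

The run is abandoned if an inverse in (9) does not exist, if no trial of a round succeeds, if $E$ contains two partners, or if the final check fails. A new run is then started with fresh random bits.

**Theorem 1** *Let $\|M\|\le1-\delta$, where $0<\delta\le1$ is given, and let $b\in\mathbb R^n$ be arbitrary. The method terminates with probability one and returns the exact solution of (1). The expected number of operations is*

$$O\Big(n^\omega+n^2\,\delta^{-1}\min\{\delta^{-2},n\}\,\log^9(2n/\delta)\Big). \tag{17}$$

*Proof* An output is returned only after (1) has been checked, so it is always correct.

We first bound the cost of any run, whether or not its builds are good. The list $J$ never contains two partners, so $|J|\le n$. Each completed round with $\sigma>0$ enlarges $J$, so there are at most $n+1$ rounds. By Lemma 3(a), the builds take $O(n^\omega)$ operations.

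A step of a trial requires one product with $B_i$, one with $B_i^\top$, and the sorting of at most $2n$ numbers. We have $m_i=O(2^iL^5)$ and $2^i\le2\min\{kT/\eta,n\}$. Including the computation of $p^i$, a trial of size $k$ therefore costs

$$O\big(k\,nTL^5\min\{T/\eta,n\}\big).$$

In a round that appends $E$, the trial sizes sum to less than twice the successful size, hence to at most $4|E|$. In an abandoned round they sum to less than $2^{L+1}\le4n$. So the sizes of all trials in the run sum to $O(n)$. Since $1/\eta=O(1/\delta)$ and $T=O(\delta^{-1}\log^2(2n/\delta))$, the cost of the trials is bounded by the second term of (17). This term also covers the evaluations of $\sigma$, the last back substitution and the final check.

Now suppose that all completed builds are good, which has probability at least $2/3$. By induction over the rounds, Lemmas 3(b) and 5 show that $J$ stays certified, all inverses exist, and every round with $\sigma>0$ has a successful trial. The returned sets contain no two partners, because $x_j^*w_j^*=0$. The run therefore reaches $\sigma=0$.

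At that point, write $p^L=(v,1)$. Lemma 3(b) gives $A(v,1)=0$. The vector $v$ is supported on $J$, so $v\in K_\emptyset$ and $\pi(v)=0$. By (7), $v=v^*$, and the run returns $z^*$. Hence the expected number of runs is at most $3/2$. □

**Theorem 2** *Let $F$ be any symmetric positive semi-definite matrix of order $l$, let $c>0$ and $0<u<1$, and put $\delta=2\min\{u,1-u\}$. The exact solution of the asy-LapSVM equation (2) can be computed in*

$$O\big(l^\omega+l^2\delta^{-3}\log^9(2l/\delta)\big)$$

*expected operations. This is $O(l^\omega)$ for every fixed $u$, and more generally whenever $\delta\ge l^{-\nu}$ for a fixed $\nu<(\omega-2)/3$.*

*Proof* Forming $Q$ and the data (4) takes $O(l^\omega)$ operations, and $\|M\|\le|2u-1|=1-\delta$. Apply Theorem 1 and recover $\alpha$ from (5). □

The resulting training procedure is as follows.

**Input.** The matrix $F$ and the parameters $c$ and $u$.

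**Step 1.** Compute $Q$, $M$, $b$ and $A$, and put $n=l$ and $\theta=|2u-1|$.

**Step 2.** Let $J$ be empty, and build all levels by (9).

**Step 3.** Compute $\sigma$. If $\sigma=0$, go to Step 6.

**Step 4.** Perform the trials of sizes $k=2,4,\dots,2^L$ until $|E|\ge k/2$.

**Step 5.** Append $E$ to $J$, rebuild the levels that have changed, and return to Step 3.

**Step 6.** Compute $p^L=(x,w,1)$, check (1) for $z=x-w$, and output $\alpha$ from (5).

Whenever a run is abandoned, the procedure returns to Step 2.

## 4 Extensions and discussions

In this section we remove the randomization at the price of a larger exponent and treat two further classes of problems. We then compare the result with the functional iteration and with linear systems.

### 4.1 A deterministic variant

Alman et al. (2025, Table 1) bound the exponent of multiplying an $n\times n^{0.5275}$ matrix by an $n^{0.5275}\times n$ matrix by $2.054999$. Such a product therefore takes $O(n^{2.055})$ operations. We combine this with delayed updates in the manner of Sankowski (2004).

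**Theorem 3** *Under the assumptions of Theorem 1, the exact solution of (1) can be computed deterministically in*

$$O\big(n^{2.5275}\delta^{-1}\log^2(2n/\delta)+n^2\delta^{-3}\log^4(2n/\delta)\big)$$

*operations. In particular, for fixed $0<u<1$, Eq. (2) can be solved deterministically in $O(l^{2.53})$ operations.*

*Proof* In place of the sketches, maintain the symmetric matrix $W$ of the quadratic form $R_J$. Initially $W=A^\top A$. Appending an index $j\in N$ to $J$ replaces $W$ by $W-\xi\xi^\top/\xi_j$, where $\xi$ is the $j$th column of $W$. Here $\xi_j\ge\delta^2$ by (6).

Store $W$ as an explicit matrix minus fewer than $r=\lceil n^{0.5275}\rceil$ rank-one terms. When $r$ terms have accumulated, merge them into the explicit matrix by a rectangular product. All merges take $O((n/r)\,n^{2.055})=O(n^{2.5275})$ operations. A product of $W$ and a vector with $s$ nonzero entries costs $O(n(s+r))$. In particular, all the columns $\xi$ together cost $O(n^2r)$.

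Perform the rounds of Sect. 3.4 with

$$f(v)=R_J(v,1)+\pi(v),\quad K=K_J,\quad S_0=\emptyset,\quad v^{(0)}=0,\quad \sigma=R_J(0,1).$$

The proofs of Lemmas 4 and 5 apply with $J$ in place of $J_i$, since the form is now exact on all vectors. A trial of size $k$ costs $O(Tn(kT/\eta+r))$, and the trial sizes again sum to $O(n)$. So all trials cost $O(n^2T^2/\eta+n^2rT)$.

When $\sigma=0$, (7) shows that $J$ is the support of $v^*$. The columns $A_J$ are linearly independent by (8), and $v_J^*=(A_J^\top A_J)^{-1}A_J^\top b$. This solve and the formation of $A^\top A$ take $O(n^{2.372})$ operations. Adding the costs proves the bound. □

### 4.2 Other classes of equations

Part (a) below covers the class studied by Chen and Xia (2026). Part (b) uses the standard modulus transformation (see Bai 2010) and includes nonnegative least squares with full column rank.

**Corollary 1** *(a) Theorems 1 and 3 remain valid under the assumption $\|M\|_\infty\le1-\delta$.*

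*(b) Let $H$ be symmetric with $I\preceq H\preceq\kappa I$, where $\kappa$ is given. For every $q\in\mathbb R^n$, the minimizer of $\frac12x^\top Hx+q^\top x$ over $x\ge0$ can be computed exactly in $O(n^\omega+n^2\kappa^{3/2}\log^9(2n\kappa))$ expected operations.*

*Proof* (a) Let $P$ be the entrywise absolute value of $M$. Compute $g=(I-P^\top)^{-1}e$ in $O(n^\omega)$ operations through the normal equations. The Neumann series gives $1\le g_i\le n/\delta$, and $P^\top g=g-e\le g$. By the Cauchy–Schwarz inequality,

$$\sum_ig_i(My)_i^2\le(1-\delta)\sum_{i,j}g_iP_{ij}y_j^2\le(1-\delta)\sum_jg_jy_j^2\qquad(y\in\mathbb R^n).$$

By bisection, find $d_i>0$ with $g_i\le d_i^2\le(1+\delta/2)g_i$, using $O(\log(2n/\delta))$ operations for each $i$. For $D=\operatorname{diag}(d_i)$,

$$\|DMD^{-1}\|^2\le(1-\delta)(1+\delta/2)\le(1-\delta/4)^2.$$

Equation (1) is equivalent to $Dz=DMD^{-1}|Dz|+Db$, to which the theorems apply.

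(b) Choose a power of two $s\ge1$ with $\kappa\le s^2\le4\kappa$. The pairs $x,w\ge0$ with $x^\top w=0$ are exactly the pairs $x=|z|+z$, $w=s(|z|-z)$. The remaining optimality condition, $w=Hx+q$, becomes

$$z=(sI+H)^{-1}(sI-H)|z|-(sI+H)^{-1}q.$$

The eigenvalues of $H$ lie in $[1,s^2]$, so the matrix of this equation has norm at most $1-2/(s+1)$. Theorem 1 completes the proof. □

### 4.3 Comparison with the functional iteration

One might try to obtain Theorem 2 by running (3) until the signs are correct and then solving one linear system. However, the number of steps needed for the signs to settle is not bounded in terms of $l$ and $u$.

To see this, fix $1/2<u<1$ and put $\theta=2u-1$. Let $l=2$, $q=(4/5,3/5)^\top$ and $C=\mu qq^\top$ with $0<\mu<1$. This matrix arises in (4) from the positive definite matrix $F=\gamma(I+C)(I-C)^{-1}$. The vectors $z^t=(F-\gamma I)\alpha^t-e$ generated by (3) equal $\lambda_tq-e$, where $\lambda_0=7\mu/5$ and $\lambda_{t+1}=\psi(\lambda_t)$, with

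$$\psi(\lambda)=\mu\Big(\frac75+\frac{16\theta}{25}\Big|\lambda-\frac54\Big|+\frac{9\theta}{25}\Big|\lambda-\frac53\Big|\Big).$$

The function $\psi$ is a contraction with a strict global minimum at $5/4$. For $\mu=25/(28+3\theta)$ we have $\psi(5/4)=5/4$ and $\lambda_0\ne5/4$, so $\lambda_t>5/4$ for all $t\ge1$.

Given any $t_0$, decrease $\mu$ slightly. By continuity, $\lambda_t>5/4$ still holds for $1\le t\le t_0$. But now $\psi(5/4)<5/4$, so the fixed point lies below $5/4$. Thus $z_1^t>0$ for $1\le t\le t_0$, whereas $z_1^*<0$.

### 4.4 Comparison with linear systems

The last result shows that solving (2) exactly is at least as hard as solving a generic symmetric linear system.

**Proposition 1** *Fix $0<u<1$ and $c=1$. Suppose that an algorithm in the model of Sect. 2.2 always returns the exact solution of (2), and uses at most $t(l)$ expected operations for every positive semi-definite $F$ of order $l$. Then a straight-line program of length $t(l)+O(l^2)$ computes $H^{-1}g$ as a rational function of the entries of a symmetric matrix $H$ of order $l$ and a vector $g$.*

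*Proof* On the open set of sufficiently small positive definite matrices $F$, the vector $\alpha=(F+u^{-2}I)^{-1}e$ is positive. It satisfies

$$(F-\gamma I)\alpha-e=-\frac{\alpha}{u^2(1-u)},\qquad (F+\gamma I)\alpha-e=\frac{(2u-1)\alpha}{u^2(1-u)},$$

and so it solves (2).

For each such $F$, some execution uses at most $t(l)$ operations. The outcomes of its comparisons and random bits determine a straight-line program, and there are only countably many finite sequences of outcomes. Hence one program of length at most $t(l)$ is correct on a set of positive measure. It must then compute the rational function $(F+u^{-2}I)^{-1}e$ identically.

Put $D=\operatorname{diag}(g)$ and substitute $F=D^{-1}HD^{-1}-u^{-2}I$. No divisor becomes identically zero, as one sees by taking $g=e$. The output becomes $DH^{-1}g$. The substitution and the final multiplication by $D^{-1}$ take $O(l^2)$ operations. □

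## 5 Conclusion

We have strengthened the linear convergence guarantee for asy-LapSVM to exact solution in $O(l^\omega)$ expected operations, for all data and every fixed $0<u<1$. This is the bound for the matrix inversion with which the functional iteration begins. The same method lowers the cubic bound for contractive absolute value equations to $O(n^\omega)$ with randomization, and to $O(n^{2.53})$ without it.

The bounds count exact arithmetic operations, and their constants are large. We make no claim about bit complexity, floating-point stability or practical running time. Proposition 1 is a reduction and not an unconditional lower bound. We leave open whether $O(n^\omega)$ can be reached deterministically, and whether the dependence on $1/\delta$ in (17) can be made logarithmic.
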